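# When a Smaller Ambiguity Set Hurts: Exact Rates of Distributionally Robust Variance Reduction for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust active learning chooses inputs so that Gaussian process regression is accurate under every distribution in an ambiguity set. A natural method greedily reduces the posterior variance under the current worst-case distribution. However, this method has been analyzed only with an extra constraint on the inputs. This paper asks whether more precise knowledge of the target distribution can make the unconstrained method worse. We show that it can, by a polynomial factor. For Matérn-$\nu$ kernels on $[0,1]^d$, the worst-case rate after $T$ labels is exactly $T^{-\frac{2\nu}{2\nu+d}\cdot\frac{4\nu}{4\nu+d}}$, whereas ignoring the ambiguity set gives $T^{-\frac{2\nu}{2\nu+d}}$. The method attains the faster rate on every $\phi$-divergence ball around a regular density. For contamination confined to a proper closed subset, it loses that rate precisely when the subset has dimension above $2\nu d/(4\nu+d)$. Finally, we bound the loss for arbitrary kernels and determine the cost of relaxing the constraint.

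## 1 Introduction

Active learning (AL) seeks accurate predictions from few labels. For Gaussian process regression (GPR), two standard rules are uncertainty sampling (US), which labels the input of largest posterior variance, and variance reduction, which greedily lowers the average posterior variance (Seo et al., 2000).

Takeno et al. (2025) studied the distributionally robust (DR) setting, where the target distribution is known only to lie in an ambiguity set $\mathcal P$. Their *DR variance reduction* finds the current worst-case distribution and takes one greedy step against it. They proved the rate $\gamma_T/T$, with $\gamma_T$ the maximum information gain, after restricting the step to inputs of at least average variance. The restriction was introduced for the proof. The unrestricted rule performed as well in their experiments, and they left removing or weakening the restriction open.

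This paper starts from a different question: **can telling the learner more about the target distribution make it learn more slowly?** Shrinking $\mathcal P$ makes the objective smaller for every design, so it cannot hurt an optimal learner. We show that it can polynomially slow DR variance reduction.

Our contributions are the following.

1. For every kernel, DR variance reduction has rate $O(\gamma_T^{3/2}/T)$, and $O(\sqrt M\gamma_T/T)$ for $M$ candidate distributions.
2. For Matérn kernels, we determine its worst-case error up to constants, jointly in $T$, $M$, and the strength of the constraint. The constraint cannot be weakened by more than a constant factor without losing the rate of US.
3. We show that divergence balls are harmless at every radius, and we find the exact rate for contamination confined to a subset. Together these results answer the question above.

The lower bounds use a screening inequality for Matérn posteriors that holds for every design (Lemma 3.3).

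## 2 Background

### 2.1 GPR Model

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k$ be a continuous kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. We observe $y_i=f(x_i)+\epsilon_i$, and inputs may repeat. The GPR model takes $f\sim\mathcal{GP}(0,k)$ and independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Put $\Lambda=1+\sigma^2$.

Write $\mu_t$, $k_t$, and $\sigma_t^2(x)=k_t(x,x)$ for the posterior mean, covariance, and variance. Then $\mu_t(x)=\sigma^{-2}\sum_{i\le t}k_t(x,x_i)y_i$, and $k_t$ is the reproducing kernel of the inner product
$$Q_t(g,g')=\langle g,g'\rangle_{\mathcal H}+\sigma^{-2}\sum_{i\le t}g(x_i)g'(x_i).$$
Define
$$e_t=\frac{k_{t-1}(x_t,\cdot)}{\sqrt{\sigma^2+\sigma_{t-1}^2(x_t)}},\qquad s_t=\frac{\sigma_{t-1}^2(x_t)}{\sigma^2+\sigma_{t-1}^2(x_t)}.$$
Gaussian conditioning and the Cauchy–Schwarz inequality give
$$k_t=k_{t-1}-e_t\otimes e_t,\qquad e_t\otimes e_t\preceq s_tk_{t-1},\qquad \|e_t\|_{\mathcal H}^2\le s_t.\tag{1}$$

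**Maximum Information Gain:** Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ inputs. This log-determinant equals $\sum_t\log(1+\sigma^{-2}\sigma^2_{t-1}(x_t))$ (Srinivas et al., 2010). Hence
$$\sum_{t\le T}s_t\le2\gamma_T,\qquad \sigma_{t-1}^2(x_t)\le\Lambda s_t.\tag{2}$$
In particular, US achieves $\max_x\sigma_T^2(x)\le2\Lambda\gamma_T/T$.

### 2.2 Regularity Assumption

**Assumption 2.1.** The domain is $\mathcal X=[0,1]^d$. The kernel is the Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, lengthscale $\ell$, and unit variance. The reference distribution $p_{\rm ref}$ has a density with values in $[1/K_0,K_0]$.

Under this assumption, put
$$m=\nu+\frac d2,\qquad \beta=\frac d{2\nu},\qquad u_T=T^{-\frac1{1+\beta}}=T^{-\frac{2\nu}{2\nu+d}}.$$
Then $\mathcal H=H^m(\mathbb R^d)$ and $\langle g,g'\rangle_{\mathcal H}=\langle Lg,g'\rangle$, where $L$ is a multiple of $(2\nu/\ell^2-\Delta)^m$.

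Constants in $\lesssim$ and $\asymp$ may depend on $\nu,d,\ell,\sigma,K_0$ and on the fixed sets and constants in each statement. They never depend on $T$, the inputs, or the parameters $M,\kappa$ below.

We use three standard facts. The first follows from Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). The others come from pseudodifferential calculus (E. M. Stein, 1993, Chapter VI).

- **(F1)** For a cube $S$ of side $h$, let $\Pi_S$ be the $L^2(S)$ projection onto polynomials of degree less than $m$, and let $|g|_{m,S}$ be the Sobolev–Slobodeckij seminorm. Then $\sup_S|g-\Pi_Sg|\lesssim h^\nu|g|_{m,S}$, and hence
$$\sup_Sg^2\lesssim h^{-d}\|g\|_{L^2(S)}^2+h^{2\nu}|g|_{m,S}^2.$$
Over nonoverlapping cubes, $\sum_S|g|_{m,S}^2\lesssim\|g\|_{\mathcal H}^2$.
- **(F2)** For $\psi\in C_c^\infty$, multiplication by $\psi$ is bounded on Sobolev spaces, and $[L,\psi]:H^{m-1/2}\to H^{1/2-m}$ is bounded. If the supports of $g,g'\in\mathcal H$ are at least $\delta>0$ apart, then $|\langle g,g'\rangle_{\mathcal H}|\le C_\delta\|g\|_{L^2}\|g'\|_{L^2}$.
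- **(F3)** Writing $k(x,z)=k(x-z)$, we have $|\partial^\alpha k(y)|\le C_\alpha|y|^{2\nu-|\alpha|}$ for $y\ne0$ and $|\alpha|>2\nu$.

## 3 Problem Statement and Its Property

### 3.1 Problem Statement

For a set $\mathcal P$ of distributions on $\mathcal X$, define
$$E_T=\max_{p\in\mathcal P}\int(f-\mu_T)^2\,dp,\qquad V_T=\max_{p\in\mathcal P}\int\sigma_T^2\,dp.$$
Like Takeno et al. (2025), we assume that such maxima are attained. Their Section 3.2 bounds $E_T$ through $V_T$ at a logarithmic cost. We therefore study $V_T$, which does not depend on the labels, and return to $E_T$ in Corollary 4.6.

### 3.2 Properties of the Posterior

The following lemmas hold for arbitrary inputs. Their proofs are in Appendix A.

The progress of a greedy step is governed by
$$N_t(q)=\iint k_t(x,z)^2\,dq(x)\,dq(z).$$
We first compare this quantity with the average variance.

**Lemma 3.1.** Let $q$ be a measure on $\mathcal X$ of mass at most one.

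(a) For all $t\ge0$ and $T\ge1$, $\int\sigma_t^2dq\le\sqrt{3\gamma_TN_t(q)}+4\Lambda\gamma_T/T$.

(b) Under Assumption 2.1, if $q$ is carried by a cube of volume $w$ and $\int\sigma_t^2dq\ge r>0$, then $N_t(q)\gtrsim r^2/(1+wr^{-\beta})$. Moreover, $\gamma_T\lesssim Tu_T$.

The remaining lemmas use Assumption 2.1.

**Lemma 3.2.** Fix a ball $A\subset\mathcal X$, and let $n_A$ be the number of $x_1,\dots,x_T$ in $A$.

(a) $\int_A\sigma_T^2dx\gtrsim(1+n_A)^{-1/(1+\beta)}$.

(b) Suppose that $n_A\lesssim r^{-1-\beta}$ and $\int_A\sigma_T^2dx\lesssim r$, with $r$ sufficiently small. For fixed $f$ and independent noise of variance $\sigma^2$, we have $\int_A\operatorname{Var}[\mu_T(x)]\,dx\gtrsim r$.

Thus US attains $V_T\lesssim u_T$. No design does better if some member of $\mathcal P$ dominates a fixed multiple of Lebesgue measure.

**Lemma 3.3 (Screening for every design).** Fix $\varepsilon\in(0,1)$ and a ball $A$ whose concentric double $2A$ lies in $\mathcal X$. For all $t$, $x\in A$, and $z\notin2A$,
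$$|k_t(x,z)|\lesssim\sigma_t(z)\,\|k_t(x,\cdot)\|_{L^2(\mathcal X)}^{1-\varepsilon}.$$

This limits how much a label can reveal about a distant point without also lowering the integrated variance.

We say that a closed set $B\subset\mathcal X$ has *dimension* $d_B\in(0,d]$ if its largest $h$-separated subset has $\asymp h^{-d_B}$ points for $0<h\le1$.

**Lemma 3.4.** Let $B$ have dimension $d_B$. Under the GPR model, for any fixed inputs in $\mathcal X$ and any finite $Z\subset B$,
$$I(y_1,\dots,y_T;f_Z)\lesssim T^{d_B/(2\nu+d_B)}.$$

## 4 Algorithms and Analysis

### 4.1 Algorithms

For $\kappa\in[0,1]$, consider the rule
$$p_t\in\operatorname*{arg\,max}_{p\in\mathcal P}\int\sigma_{t-1}^2dp,\qquad x_t\in\operatorname*{arg\,max}_{x\in\mathcal X_t}\frac{\int k_{t-1}(x,z)^2\,dp_t(z)}{\sigma^2+\sigma_{t-1}^2(x)},\tag{3}$$
where $\mathcal X_t=\{x\in\mathcal X:\sigma_{t-1}^2(x)\ge\kappa V_{t-1}\}$.

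The ratio in (3) is the decrease in the $p_t$-average variance caused by a label at $x$. Hence $\kappa=0$ is DR variance reduction, and $\kappa=1$ is the constrained method of Takeno et al. (2025). All results hold for every tie-breaking rule that ignores the labels.

### 4.2 Analysis

The proofs are in Appendix B. Below, $M\in\mathbb N\cup\{\infty\}$ and $1/0=\infty$.

**Theorem 4.1.** For any kernel and any $\mathcal P$ with $|\mathcal P|\le M$, rule (3) satisfies
$$V_T\le111\,\Lambda\,\frac{\gamma_T}{T}\,\min\Big\{\frac1\kappa,\ \sqrt M,\ \sqrt{1+\gamma_T}\Big\}.$$

The term $1/\kappa$ follows from the argument of Takeno et al. (2025). The other two terms also cover the unconstrained method. For Matérn kernels, we obtain matching bounds.

**Theorem 4.2.** Under Assumption 2.1, uniformly in $T$, $M$, and $\kappa$, rule (3) satisfies
$$\sup_{|\mathcal P|\le M}V_T\asymp T^{-\frac{2\nu}{2\nu+d}}\,\min\Big\{\frac1\kappa,\ \min\big(M,T^{\frac d{2\nu+d}}\big)^{\frac{2\nu}{4\nu+d}}\Big\}.$$
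In particular, the worst-case rate of DR variance reduction is $T^{-\frac{2\nu}{2\nu+d}\cdot\frac{4\nu}{4\nu+d}}$.

For $d=1$ and $\nu=1/2$, this is $T^{-1/3}$, compared with $T^{-1/2}$ for US. Letting $\nu\to\infty$ shows that the exponent in $\gamma_T^{3/2}/T$ cannot be lowered in a bound valid for all kernels. With $M=\infty$, the rate of US is retained only if $\kappa$ stays bounded away from zero.

Next, we identify ambiguity sets that need no constraint. Their worst-case distributions do not concentrate where the loss is small.

**Definition 4.3.** A set $\mathcal P$ is *$K$-monotone* if both conditions below hold.

1. Some $p\in\mathcal P$ satisfies $p\ge dx/K$.
2. For every continuous $v$, every maximizer $p\in\mathcal P$ of $\int v\,dp$, and every $\theta<\max v$, there is a finite $\rho\ge0$ such that
$$p\le K(1+\rho)\,dx\ \text{ on }\{v\le\theta\},\qquad p\ge\rho\,dx\ \text{ on }\{v>\theta\}.$$

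**Theorem 4.4.** Under Assumption 2.1, DR variance reduction attains $V_T\asymp u_T$ on every $K$-monotone set, with constants that depend on $\mathcal P$ only through $K$. Every $\phi$-divergence ball around $p_{\rm ref}$, and every $L_\infty$ ball of densities around $p_{\rm ref}$, is $K_0^2$-monotone, whatever its radius.

This covers Kullback–Leibler, $\chi^2$, and total variation balls. It is consistent with the experiments of Takeno et al. (2025), which used $L_\infty$ balls.

Now fix $\eta\in(0,1)$, and suppose that contamination is known to occur in a closed set $B$:
$$\mathcal P_B=\{(1-\eta)p_{\rm ref}+\eta\delta_z:z\in B\}.$$
Allowing arbitrary contaminating distributions on $B$ gives the same objectives $V_T$ and $E_T$.

**Theorem 4.5.** Under Assumption 2.1, run DR variance reduction with $\mathcal P_B$. If $B=\mathcal X$, then $V_T\asymp u_T$. If $B\ne\mathcal X$ has dimension $d_B$, then $V_T\asymp r_T$, where
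$$r_T=\begin{cases}T^{-\frac{2\nu}{2\nu+d}}&\text{if }d_B\le\dfrac{2\nu d}{4\nu+d},\\[3mm] T^{-\frac{2\nu}{2\nu+d_B}\cdot\frac{4\nu}{4\nu+d}}&\text{otherwise.}\end{cases}$$

This answers our question. Let $B$ be the cube with one small open ball removed. A learner given the larger set $\mathcal P_{\mathcal X}$ achieves $O(u_T)$ on every member of $\mathcal P_B$. A learner given the correct set $\mathcal P_B$ has the worst rate that Theorem 4.2 permits.

**Source of the Loss:** Informally, a label at the contaminating atom gains about $u^2$, where $u$ is the variance on $B$. Away from $B$, where the variance is $v$, a label affects a region of volume $v^\beta$ and gains about $v^{2+\beta}$. The rule equalizes these gains, so $v\approx u^{2/(2+\beta)}\gg u$. It overvalues the gain at the atom, because the atom moves elsewhere in the next round.

The slow rate also holds for the actual error, whatever the target function.

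**Corollary 4.6.** In the case $B\ne\mathcal X$ of Theorem 4.5, let $f$ be any fixed continuous function, and let the noise be independent with variance $\sigma^2$. Then $\mathbb E[E_T]\gtrsim r_T$ for all sufficiently large $T$, uniformly in $f$.

## 5 Related Work

For one target distribution, Hübotter et al. (2024) obtained rates for variance reduction under a submodularity assumption. Mussmann (2026) proved that greedy A- and V-optimal design for Bayesian linear regression has an approximation ratio linear in the largest initial leverage score. Both analyses concern an objective that stays fixed between rounds. Theorem 4.5 shows that rule (3) with $\kappa=0$ has no such ratio: its leverage scores are at most $\sigma^{-2}$, but its ratio to the optimum can grow polynomially in $T$.

For changing targets, the closest result is Theorem 4.2 of Takeno et al. (2025), which treats $\kappa=1$. Qing et al. (2026) use the same type of constraint for targets induced by the unknown function. We know of no earlier rate for the unconstrained DR rule. Krause et al. (2008) showed that directly greedy optimization of a worst case of submodular functions can fail badly. That is a different rule from (3), which converges whenever $\gamma_T=o(T^{2/3})$.

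The screening effect was studied by M. L. Stein (2002). Schäfer et al. (2021) proved exponential decay for well-spread inputs and local elliptic operators. Our proof of Lemma 3.3 uses the classical Caccioppoli argument with nested cutoffs, as in Målqvist and Peterseim (2014). It assumes nothing about the spacing of the inputs and allows fractional $m$.

The piecewise polynomial approximation behind Lemma 3.1(b) goes back to Birman and Solomjak (1967), and we claim no novelty for the resulting bound on $\gamma_T$. The quantity bounded in Lemma 3.4 is the information capacity of Hübotter et al. (2024).

## 6 Conclusion

We determined the worst-case rate of DR variance reduction for Matérn kernels. The method is rate-optimal on divergence balls, but knowledge of where a shift can occur may make it polynomially slower than US. The variance constraint prevents this failure, and any fixed $\kappa>0$ suffices.

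**Limitation and Future Work:** Our lower bounds concern Matérn kernels, and the exact logarithmic loss for squared exponential kernels remains open. Theorem 4.4 does not treat Wasserstein balls or reference densities that vanish. We have not tracked the constants in the Matérn results or measured the budget at which the loss becomes visible.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

For $S\subset\mathcal X$, define
$$\tau_D(S)=\inf_{\dim F\le D}\ \sup_{x\in S}\operatorname{dist}_{\mathcal H}(k(x,\cdot),F)^2,$$
where $F$ ranges over subspaces of $\mathcal H$. The distance equals $\sup\{|g(x)|:g\perp F,\ \|g\|_{\mathcal H}\le1\}$.

Let $q$ be carried by $S$, and let $W_t$ be the integral operator of $k_t$ on $L^2(q)$. Its trace is $\int\sigma_t^2dq$, and its squared Hilbert–Schmidt norm is $N_t(q)$. Projection onto $F$ splits $W_0=W^F+W^\perp$ into positive operators, with $W^F$ of rank at most $D$. Let $P$ project onto the range of $W^F$. Since $W_t\preceq W_0$,
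$$\operatorname{tr}W_t\le\operatorname{tr}(PW_t)+\operatorname{tr}((I-P)W_0)\le\sqrt{DN_t(q)}+\operatorname{tr}W^\perp.$$
Optimizing over $F$ gives
$$\int\sigma_t^2dq\le\sqrt{DN_t(q)}+\tau_D(S).\tag{4}$$

(a) Let $z_1,\dots,z_T$ be the US inputs, and put $U=\sigma^{-2}\sum_ik(z_i,\cdot)\otimes k(z_i,\cdot)$. Let $F$ be spanned by the eigenvectors of $U$ with eigenvalue at least one. Then $\dim F\le2\gamma_T/\log2\le3\gamma_T$. The projection onto $F^\perp$ is at most $2(I+U)^{-1}$. Thus the squared distance from $k(x,\cdot)$ to $F$ is at most twice the US posterior variance, and hence at most $4\Lambda\gamma_T/T$. Apply (4).

(b) Divide the cube $S$ into $n^d$ equal cubes, and require the polynomial projection of $g$ to vanish on each. These are $D\lesssim n^d$ continuous linear conditions. By (F1), $\tau_D(S)\lesssim(w/n^d)^{1/\beta}$. We can therefore make $\tau_D(S)\le r/2$ with $D\lesssim1+wr^{-\beta}$, and (4) gives the first claim.

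We also obtain $\tau_D(\mathcal X)\lesssim D^{-1/\beta}$. The ordered eigenvalues of any $T\times T$ Gram matrix satisfy $\lambda_1\le T$ and $\sum_{j>D}\lambda_j\le T\tau_D(\mathcal X)$. Hence $\lambda_j\lesssim Tj^{-1-1/\beta}$, and
$$\gamma_T\le\int_0^\infty\log(1+CTy^{-1-1/\beta})\,dy\lesssim T^{\beta/(1+\beta)}.\tag{5}$$
∎

### A.2 Proof of Lemma 3.2

Let $n(x,h)$ count the inputs at distance less than $h\le1$ from $x$. Rescaling a fixed bump gives a function $0\le\zeta\le1$, supported in that ball, with $\zeta(x)=1$ and $\|\zeta\|_{\mathcal H}\le Ch^{-\nu}$. From $1=Q_T(k_T(x,\cdot),\zeta)$ and the Cauchy–Schwarz inequality,
$$\sigma_T^2(x)\gtrsim\frac1{h^{-2\nu}+n(x,h)}.\tag{6}$$
Let $A'$ be the ball concentric with $A$ whose radius $h_0$ is half that of $A$. For $h\le h_0$, we have $\int_{A'}n(x,h)\,dx\lesssim n_Ah^d$. Jensen's inequality with $h=h_0(1+n_A)^{-1/(2\nu+d)}$ proves (a).

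For (b), write $\upsilon(x)=\operatorname{Var}[\mu_T(x)]=\sigma^{-2}\sum_ik_T(x,x_i)^2$. Bounding the two parts of $Q_T$ separately gives
$$1\le Ch^{-\nu}\sigma_T(x)+\sigma^{-1}\sqrt{\upsilon(x)\,n(x,h)}.$$
By Markov's inequality, $\sigma_T^2\le C'r$ on three quarters of $A'$. Choose $h^{2\nu}=4C^2C'r$, so that $h\le h_0$ for small $r$. Markov's inequality also gives $n(x,h)\lesssim1/r$ on three quarters of $A'$. On the intersection, the first term is at most $1/2$, so $\upsilon(x)\gtrsim r$. ∎

### A.3 Proof of Lemma 3.3

Put $g=k_t(x,\cdot)$ and $b=\|g\|_{L^2(\mathcal X)}\le1$. Let $\vartheta=1-1/(2m)\in(0,1)$, and choose $J$ with $\vartheta^J\le\varepsilon$.

Fix smooth cutoffs $\psi_1,\dots,\psi_{J+1}$ with values in $[0,1]$ and supports in the interior of $2A$. Require $\psi_1=1$ on $A$, and $\psi_{j+1}=1$ on a neighborhood of $\operatorname{supp}\psi_j$. Set $\psi_0=0$. Let $a_j$ be the $Q_t$-norm of $(1-\psi_j)g$, so that $a_0=\sigma_t(x)\le1$.

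Fix $1\le j\le J$, put $\chi=1-\psi_j$, and define the symmetric form
$$R(v,w)=\langle\chi v,\chi w\rangle_{\mathcal H}-\tfrac12\langle v,\chi^2w\rangle_{\mathcal H}-\tfrac12\langle\chi^2v,w\rangle_{\mathcal H}.$$
The reproducing property gives $Q_t(g,\chi^2g)=\chi(x)^2g(x)=0$. Subtract this from $a_j^2=Q_t(\chi g,\chi g)$. The sums over the inputs cancel, leaving $a_j^2=R(g,g)$.

Decompose $g=g_1+g_2+g_3$, where
$$g_1=\psi_{j-1}g,\qquad g_2=\psi_{j+1}(1-\psi_{j-1})g,\qquad g_3=(1-\psi_{j+1})g.$$
Then $\|g_1\|_{L^2},\|g_2\|_{L^2}\le b$, $\|g_2\|_{\mathcal H}\lesssim a_{j-1}$, and $\|g_3\|_{L^2}\le\|\chi g\|_{L^2}\lesssim a_j$. Since $\chi g_1=0$ and $\chi g_3=g_3$,
$$R(g_1,w)=-\tfrac12\langle g_1,\chi^2w\rangle_{\mathcal H},\qquad R(g_3,w)=-\tfrac12\langle g_3,\psi_j^2w\rangle_{\mathcal H}.$$
Each inner product pairs functions with separated supports. Taking $w=g+g_2$ and using (F2),
$$|R(g_1+g_3,g+g_2)|\lesssim b(a_j+b).$$
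The commutator bound in (F2) and Sobolev interpolation give
$$|R(g_2,g_2)|=|\langle[L,\chi]g_2,\chi g_2\rangle|\lesssim\|g_2\|_{H^{m-1/2}}^2\lesssim(a_{j-1}^\vartheta b^{1-\vartheta})^2.$$
Because $R(g,g)=R(g_2,g_2)+R(g_1+g_3,g+g_2)$, we obtain $a_j\lesssim a_{j-1}^\vartheta b^{1-\vartheta}+b$. By induction, $a_J\lesssim b^{1-\vartheta^J}\le b^{1-\varepsilon}$.

Finally, for $z\notin2A$,
$$|g(z)|=|Q_t(k_t(z,\cdot),(1-\psi_J)g)|\le\sigma_t(z)\,a_J.\qquad∎$$

### A.4 Proof of Lemma 3.4

Let $\mathcal H_B$ be the closed span of $\{k(z,\cdot):z\in B\}$, with reproducing kernel $k^B$. Write $f=f^B+f^\perp$, where the summands are independent Gaussian processes with kernels $k^B$ and $k-k^B$. The second vanishes on $B$. Revealing it at the inputs can only increase the information about $f_Z$, so the information is at most $\gamma_T(k^B)$.

By the argument for (5), it suffices to prove the following claim. For each $h\le1$, there are $O(h^{-d_B})$ continuous linear conditions that force $\sup_{\mathcal X}|g|\lesssim h^\nu\|g\|_{\mathcal H}$ for $g\in\mathcal H_B$.

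Fix an integer $n>\max\{2\nu+d/2,\ d\nu/d_B\}$. Let $\omega$ be smooth, equal to zero on $|y|\le1/2$ and to one on $|y|\ge1$. Suppose that $\operatorname{dist}(x,B)\ge\rho$, where $0<\rho\le\sqrt d$. For $|\alpha|=n$, set
$$w(z)=\omega((x-z)/\rho)\,(\partial^\alpha k)(x-z).$$
By (F3), $\|w\|_{H^i}\lesssim\rho^{2\nu-n-i+d/2}$ for each fixed integer $i\ge0$. Interpolation gives $\|w\|_{\mathcal H}\lesssim\rho^{\nu-n}$. For a finite combination $g$ of the functions $k(z,\cdot)$ with $z\in B$, we have $\partial^\alpha g(x)=\langle g,w\rangle_{\mathcal H}$.

Let $S$ be a cube of diameter $\delta$ at distance at least $\rho/2$ from $B$. Let $\Pi_S^n$ be the $L^2(S)$ projection onto polynomials of degree less than $n$. Taylor's theorem now gives
$$\sup_S|g-\Pi_S^ng|\lesssim\delta^n\rho^{\nu-n}\|g\|_{\mathcal H}.\tag{7}$$
This extends to all of $\mathcal H_B$ by density.

Cover the $h$-neighborhood of $B$ by $O(h^{-d_B})$ cubes of side $h$, and impose $\Pi_Sg=0$ on each. For $\rho=2^jh\le\sqrt d$ with $j\ge0$, consider the shell
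$$\{x\in\mathcal X:\rho\le\operatorname{dist}(x,B)<2\rho\}.$$
Cover it by $O(\rho^{-d_B}2^{jd\nu/n})$ cubes that meet it and have diameter $\frac\rho22^{-j\nu/n}$. Impose $\Pi_S^ng=0$ on each.

By (F1) and (7), these conditions give the required bound on $\mathcal X$. Their number is at most a constant times $h^{-d_B}\sum_{j\ge0}2^{-j(d_B-d\nu/n)}\lesssim h^{-d_B}$. ∎

## B Proofs for Section 4

### B.1 Auxiliary Lemmas

Let $\Gamma_t=\int e_t^2dp_t$ be the maximum ratio in (3). Let $q$ be a measure on $\mathcal X_t$ of mass at most one, and suppose that $aq\le p_t$. Averaging the ratio in (3) against $q$ gives
$$\Gamma_t\ge aN_{t-1}(q)/\Lambda.\tag{8}$$
The restriction of $p_t$ to $\mathcal X_t$ has integrated variance at least $(1-\kappa)V_{t-1}$. Under Assumption 2.1 and for $\kappa\le1/4$, Lemma 3.1(b) therefore gives
$$\Gamma_t\gtrsim V_{t-1}^{2+\beta}.\tag{9}$$

Put $G_t=\int_{\mathcal X}\sigma_t^2dx$, so that $G_{t-1}-G_t=\|e_t\|_{L^2(\mathcal X)}^2$. For $c,r>0$,
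$$\#\big\{t:G_{t-1}-G_t\ge c\max(G_{t-1},r)^{2+\beta}\big\}\le5r^{-1-\beta}/c.\tag{10}$$
Indeed, at most $r^{-1-\beta}/c$ of these rounds have $G_{t-1}\le r$. At most $2(2^jr)^{-1-\beta}/c$ have $G_{t-1}\in(2^jr,2^{j+1}r]$.

**Lemma B.1.** Let $\kappa\le1/4$, $|\mathcal P|\le M$, and $r,\lambda>0$. Suppose that $\int\sigma_t^2dq\ge r/2$ implies $N_t(q)\ge\lambda^2$, for every $t$ and every $q$ of mass at most one. Then
$$\#\{t\le T:r\le V_{t-1}<2r\}\le\frac{8\Lambda}{\lambda}\sqrt{\gamma_T\min(M,\gamma_T)}.$$

*Proof.* In such a round, let $q_t$ be the restriction of $p_t$ to $\{\sigma_{t-1}^2\ge2\kappa r\}\subset\mathcal X_t$. Its integrated variance is at least $r/2$. Hence $b_t:=N_{t-1}(q_t)\ge\lambda^2$, and $\Gamma_t\ge b_t/\Lambda$ by (8). Put $a_t=\int e_t^2dq_t$. We distinguish two kinds of rounds.

First consider the $n_1$ rounds with $a_t\ge b_t/(2\Lambda)$. Let $W$ be the operator of $k_{t-1}$ on $L^2(q_t)$. By (1),
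$$a_t^2/s_t\le\langle e_t,We_t\rangle\le a_t\sqrt{b_t}.$$
Thus $s_t\ge\lambda/(2\Lambda)$, and (2) gives $n_1\le4\Lambda\gamma_T/\lambda$. Since $s_t\le1$, we also have
$$0\le N_t(q_t)=b_t-2\langle e_t,We_t\rangle+a_t^2\le b_t-\frac{b_t^2}{4\Lambda^2s_t}.\tag{11}$$
Suppose that $t'$ is the next round of this kind with $p_{t'}=p_t$. Then $q_{t'}\le q_t$ and $k_{t'-1}\preceq k_t$. The Hilbert–Schmidt norm is monotone on positive operators, so $b_{t'}\le N_t(q_t)$. It follows that
$$\frac1{b_{t'}}\ge\frac1{b_t}+\frac1{4\Lambda^2s_t}.$$
If there is no such $t'$, then (11) gives $1/(4\Lambda^2s_t)\le\lambda^{-2}$. Telescoping separately for each member of $\mathcal P$, we get $\sum1/s_t\le8\Lambda^2M/\lambda^2$ over these $n_1$ rounds. The Cauchy–Schwarz inequality and (2) yield $n_1\le4\Lambda\sqrt{M\gamma_T}/\lambda$.

In each of the other $n_2$ rounds, $\int e_t^2\,d(p_t-q_t)\ge\lambda^2/(2\Lambda)$, which requires $\kappa>0$. On $\{\sigma_{t-1}^2<2\kappa r\}$ we have $e_t^2\le2\kappa rs_t$, and the constraint gives $\kappa r\le\Lambda s_t$. Hence $s_t\ge\lambda/(2\Lambda)$ again, and
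$$n_2\le\frac{4\Lambda\gamma_T}{\lambda},\qquad n_2\le\frac{2\Lambda\gamma_T}{\kappa r}.$$
For each $p$, the quantity $\int\min(\sigma_t^2,2\kappa r)\,dp$ is nonincreasing and at most $2\kappa r$. It falls by at least $\lambda^2/(2\Lambda)$ in each of these rounds with $p_t=p$. Thus $n_2\le4\Lambda\kappa rM/\lambda^2$. Multiplying the last two bounds gives $n_2^2\le8\Lambda^2M\gamma_T/\lambda^2$. Adding the bounds on $n_1$ and $n_2$ completes the proof. ∎

**Lemma B.2.** Under Assumption 2.1, fix $\eta\in(0,1)$, a closed $B\subsetneq\mathcal X$, and a ball $A$ with $2A\subset\mathcal X\setminus B$. Suppose that each member of $\mathcal P$ is $(1-\eta)p_{\rm ref}+\eta q$ for some distribution $q$ on $B$. Let $\kappa\le1/4$ and $0<r\le1$. If $\Gamma_t\gtrsim r^{2+\beta}$ for all $t\le T$, then $n_A\lesssim r^{-1-\beta}$ and $V_T\gtrsim r$.

*Proof.* Suppose that $x_t\in A$, and put $b=\|k_{t-1}(x_t,\cdot)\|_{L^2(\mathcal X)}$. Apply Lemma 3.3 with $\varepsilon=1/(2+\beta)$, followed by (9):
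$$\Gamma_t\lesssim b^2+V_{t-1}b^{2-2\varepsilon}\lesssim b^2+\Gamma_t^\varepsilon b^{2-2\varepsilon}.$$
Hence $\Gamma_t\lesssim b^2\le\Lambda(G_{t-1}-G_t)$. Since $V_{t-1}\gtrsim G_{t-1}$, the hypothesis and (9) imply
$$G_{t-1}-G_t\gtrsim\max(G_{t-1},r)^{2+\beta}.$$
Now (10) bounds $n_A$, and Lemma 3.2(a) gives $V_T\gtrsim r$. ∎

### B.2 Proof of Theorem 4.1

For $\kappa>0$, monotonicity of $V_t$, the constraint, and (2) give
$$V_T\le\frac1{\kappa T}\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\frac{2\Lambda\gamma_T}{\kappa T}.\tag{12}$$
This proves the bound with $1/\kappa$, and the whole theorem when $\kappa>1/4$.

For $\kappa\le1/4$, we may assume that $V_T>16\Lambda\gamma_T/T$. For $r\ge V_T$, Lemma 3.1(a) permits $\lambda=r/(4\sqrt{3\gamma_T})$ in Lemma B.1. Summing over $r=2^jV_T$ with $j\ge0$ gives
$$T\le64\sqrt3\,\Lambda\gamma_T\sqrt{\min(M,\gamma_T)}\,/\,V_T.\qquad∎$$

### B.3 Proof of Theorem 4.2

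Write $u=u_T$ and $M'=\min(M,u^{-\beta})$. The claimed rate is
$$r_*=u\min\{1/\kappa,\ M'^{1/(2+\beta)}\}\le1.$$
If $\kappa>1/4$, then $r_*\asymp u$. The upper bound follows from (12), and the lower bound from Lemma 3.2(a) with a uniform target. Assume now that $\kappa\le1/4$.

*Upper bound.* For $r\le1$, Lemma 3.1(b) permits $\lambda\asymp r^{1+\beta/2}$ in Lemma B.1. Summing over $r=2^jV_T\le1$, and using $\gamma_T\lesssim u^{-\beta}$ and $T=u^{-1-\beta}$, gives
$$V_T^{2+\beta}\lesssim\gamma_T\min(M,\gamma_T)/T^2\lesssim M'u^{2+\beta}.$$
Together with (12), this proves $V_T\lesssim r_*$.

*Lower bound.* Divide $B=[0,1/2]^d$ into $\lfloor M'^{1/d}\rfloor^d\le M$ equal cubes $S$, each of volume at most $1/M'$. Let $\mathcal P$ consist of the mixtures $\frac12\mathrm{Unif}(\mathcal X)+\frac12\mathrm{Unif}(S)$.

By Lemma 3.2(a), the average of $\sigma_{t-1}^2$ over $B$ is at least $cu$ for all $t\le T$. The same holds for the cube $S$ selected by $p_t$. There are two cases.

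- If $\kappa V_{t-1}\le cu/2$, the restriction of $\mathrm{Unif}(S)$ to $\mathcal X_t$ has integrated variance at least $cu/2$. By (8) and Lemma 3.1(b),
$$\Gamma_t\gtrsim\frac{u^2}{1+u^{-\beta}/M'}\gtrsim M'u^{2+\beta}.$$
- Otherwise, (9) gives $\Gamma_t\gtrsim(u/\kappa)^{2+\beta}$.

In both cases $\Gamma_t\gtrsim r_*^{2+\beta}$, and Lemma B.2 gives $V_T\gtrsim r_*$. ∎

### B.4 Proof of Theorem 4.4

The first condition of Definition 4.3 gives $V_t\ge G_t/K$. The lower bound thus follows from Lemma 3.2(a).

For the upper bound, fix $t$ and write $V=V_{t-1}$. By (F1), there is $C\ge1$ such that
$$\sup_Sg^2\le C\big(h^{-d}\|g\|_{L^2(S)}^2+h^{2\nu}\|g\|_{\mathcal H}^2\big)$$
on every cube $S$ of side $h$. Partition $\mathcal X$ into equal cubes with $h^{2\nu}\le V/(2C)$ and $h^d\asymp V^\beta$. Put $\theta=V/(4C)$ and $H=\{\sigma_{t-1}^2>\theta\}$. Take $\rho$ from Definition 4.3 for $v=\sigma_{t-1}^2$ and $p=p_t$.

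We first bound $\rho$. Let $z$ maximize $\sigma_{t-1}^2$, with value $\bar v\ge V$. Let $S$ be its cube, and put $g=k_{t-1}(z,\cdot)$. Since $g(z)=\bar v$ and $\|g\|_{\mathcal H}^2\le\bar v$, we have $\int_Sg^2dx\ge h^d\bar v^2/(2C)$. On $S\setminus H$, we have $g^2\le\bar v\theta\le\bar v^2/(4C)$. Hence $\int_Hg^2dx\gtrsim V^{2+\beta}$. Comparing $x_t$ with the candidate $z$, and also using (9), gives
$$\Gamma_t\gtrsim(1+\rho)V^{2+\beta}.\tag{13}$$

Next, for any cube $S$ with $p_t(S\cap H)>0$, let $q$ be $p_t$ conditioned on $S\cap H$. Lemma 3.1(b) gives $N_{t-1}(q)\gtrsim V^2$. By (8),
$$p_t(S\cap H)\lesssim\Gamma_t/V^2.\tag{14}$$

Split $\Gamma_t=\int e_t^2dp_t$ over $H$ and its complement. Using Definition 4.3, (14), (F1), and (1),
$$\Gamma_t\lesssim(1+\rho)(G_{t-1}-G_t)+\frac{\Gamma_t}{V^2}\Big(V^{-\beta}(G_{t-1}-G_t)+Vs_t\Big).$$
Divide by $\Gamma_t$ and use (13):
$$1\lesssim\frac{G_{t-1}-G_t}{V_{t-1}^{2+\beta}}+\frac{s_t}{V_{t-1}}.$$
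Each round $t\le T$ therefore satisfies either $G_{t-1}-G_t\gtrsim\max(G_{t-1},V_T)^{2+\beta}$ or $s_t\gtrsim V_T$. By (10) and (2), $T\lesssim V_T^{-1-\beta}+\gamma_T/V_T$. This proves $V_T\lesssim u_T$.

It remains to verify the examples. Each contains $p_{\rm ref}$, so the first condition holds. Let $v,p,\theta$ be as in the second condition.

*Divergence balls.* Write $p=wp_{\rm ref}+p_{\rm s}$ with $p_{\rm s}$ singular. The divergence is $\int\phi(w)\,dp_{\rm ref}+\phi'(\infty)p_{\rm s}(\mathcal X)$, where $\phi$ is convex and $\phi(1)=0$. The measure $p_{\rm s}$ has no mass on $\{v\le\theta\}$, since such mass could be moved to a maximizer of $v$.

Let $w_0$ be the essential infimum of $w$ on $\{v>\theta\}$. It is finite because this set has positive measure. We claim that $w\le w_0$ almost everywhere on $\{v\le\theta\}$. Otherwise, there are $a>b$ and sets
$$F_1\subset\{v\le\theta,\ w>a\},\qquad F_2\subset\{v>\theta,\ w<b\}$$
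of equal positive $p_{\rm ref}$-measure. Lower $w$ by $(a-b)/2$ on $F_1$ and raise it by the same amount on $F_2$. This increases $\int v\,dp$ and, by convexity, does not increase the divergence, which is a contradiction. Hence $\rho=w_0/K_0$ and $K=K_0^2$ work.

*$L_\infty$ balls.* Let the radius be $\delta$. Either $p=p_{\rm ref}+\delta$ almost everywhere on $\{v>\theta\}$, or $p=(p_{\rm ref}-\delta)_+$ almost everywhere on $\{v\le\theta\}$. If both failed, moving mass from the second set to the first would increase $\int v\,dp$. Take $\rho=\delta$ in the first case and $\rho=0$ in the second. ∎

### B.5 Proof of Theorem 4.5

The set $\mathcal P_{\mathcal X}$ is $K_0/(1-\eta)$-monotone with $\rho=0$, because the atom sits at a maximizer of $v$. Theorem 4.4 therefore applies.

Now let $B\ne\mathcal X$, and let $z_t$ be the atom of $p_t$. It maximizes $\sigma_{t-1}^2$ over $B$. Put
$$u=T^{-2\nu/(2\nu+d_B)},\qquad r=u^{2/(2+\beta)}.$$
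Comparing exponents shows that $r_T=\max(u_T,r)$. By (8),
$$\Gamma_t\ge\eta\,\sigma_{t-1}^4(z_t)/\Lambda.\tag{15}$$

*Lower bound.* Let $h=\frac12T^{-1/(2\nu+d_B)}$. There are $\gtrsim h^{-d_B}$ disjoint open balls of radius $h$ centered in $B$. One of them contains $\lesssim Th^{d_B}$ inputs. By (6), $\max_B\sigma_T^2\gtrsim u$. Thus (15) gives $\Gamma_t\gtrsim u^2=r^{2+\beta}$ for all $t\le T$. Lemma B.2 yields $V_T\gtrsim r$, and Lemma 3.2(a) yields $V_T\gtrsim u_T$.

*Upper bound.* First consider the rounds with $\eta e_t(z_t)^2<\Gamma_t/2$. In these rounds, the reference distribution supplies at least half of the gain. By (9),
$$G_{t-1}-G_t\gtrsim\Gamma_t\gtrsim\max(G_{t-1},V_T)^{2+\beta}.$$
By (10), there are $\lesssim V_T^{-1-\beta}$ such rounds.

For the remaining rounds, use the GPR model as a device for counting. Conditional on earlier labels, the squared correlation of $y_t$ and $f(z_t)$ is $e_t(z_t)^2/\sigma_{t-1}^2(z_t)$. With $Z=\{z_1,\dots,z_T\}$, (15) and (9) give
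$$I(y_t;f_Z\mid y_1,\dots,y_{t-1})\ge\frac{e_t(z_t)^2}{2\sigma_{t-1}^2(z_t)}\gtrsim\sqrt{\Gamma_t}\gtrsim V_T^{1+\beta/2}.$$
By the chain rule and Lemma 3.4, the sum of these conditional informations is $\lesssim Tu$. Combining the two counts,
$$T\lesssim V_T^{-1-\beta}+Tu\,V_T^{-1-\beta/2}.$$
Hence $V_T\lesssim\max(u_T,r)$. ∎

### B.6 Proof of Corollary 4.6

The application of Lemma B.2 above gives $n_A\lesssim r^{-1-\beta}$. Also $n_A\le T=u_T^{-1-\beta}$, so $n_A\lesssim r_T^{-1-\beta}$. Theorem 4.5 gives $\int_A\sigma_T^2dx\lesssim r_T$. By Lemma 3.2(b), for large $T$,
$$\mathbb E[E_T]\ge\frac{1-\eta}{K_0}\int_A\operatorname{Var}[\mu_T(x)]\,dx\gtrsim r_T.\qquad∎$$
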